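\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ginf}{G^{\infty}}

\begin{document}
\title{On Balanced Random Averaging Dynamics:\\ A Short Proof by Evolving Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Touri and Langbort: a history-dependent random averaging dynamics converges almost surely if its matrices are balanced in conditional expectation and their diagonal entries are bounded away from zero. Under the same assumptions, two agents have equal limits for all starting times and initial values exactly when they are connected in the infinite flow graph. The proof rounds the agents' values to $0$ or $1$ at a random threshold after each step, and shows that the rounded process changes only finitely many times.
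\end{abstract}

\section{Introduction}

We consider the recursion $x(k+1)=W(k+1)x(k)$ in $\R^m$, where each $W(k+1)$ is a random row-stochastic matrix whose law may depend on the entire past. Such recursions describe opinion formation and gossip when the agents' current values determine who interacts with whom. Touri and Langbort \cite{TL} proved almost sure convergence under two assumptions. The diagonal entries must be bounded away from zero, and the conditionally expected weights crossing each cut in the two directions must be within a constant factor of each other.

The closest earlier results concern deterministic dynamics, in continuous time \cite{HT} and discrete time \cite{BM}, and independent random matrices \cite{TNproduct}. Hendrickx and Tsitsiklis \cite{HT} and Bolouki and Malham\'e \cite{BM} sort the coordinates and show that certain geometrically weighted sums of them are monotone. The proof in \cite{TL}, the only one we know for the history-dependent case, follows this route in three stages. First, since the next ordering is correlated with the next matrix, a case analysis extends the balance condition to randomly moving cuts. Next, an inequality of Bolouki and Malham\'e and the martingale convergence theorem give convergence of the sorted vector. A further argument then undoes the sorting.

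The proof given here needs none of these stages. We write $x_i(k)$, for an initial vector of zeros and ones, as the probability that agent $i$ belongs to an auxiliary random set. Each time this set changes, it grows with probability bounded below. It cannot grow more than $m$ times in a row, so it eventually stops changing. This gives convergence, and asking where the set can stop identifies the limits. Apart from basic properties of conditional expectation, we use only Fubini's theorem, bounded convergence and the second Borel--Cantelli lemma.

The auxiliary set is the \emph{evolving set process} of Morris and Peres \cite{MP}, which is related to the duality of Diaconis and Fill \cite{DF}. Time-varying versions have been used for heat kernel and mixing estimates \cite{DHMP,PSS,Erb}. Parasnis, Verma, Franceschetti and Touri \cite{PVFT} represent a deterministic averaging dynamics as the mean of a different finite-state process, a voter model, and show that ergodicity is equivalent to agreement of the voters in finite time. The exponential weight that we put on the size of the set is the counterpart of the geometric weights of \cite{HT,BM}. Our contribution is the observation that conditional balance and the diagonal bound force the evolving set to stop, and that this yields the whole theorem.

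Section~\ref{sec:motivation} recalls two motivating models, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof} contains the complete proof. Section~\ref{sec:implications} gives consequences, and Section~\ref{sec:conclusion} concludes.

\section{Motivation}\label{sec:motivation}

The following two models, on the set of agents $[m]=\{1,\ldots,m\}$, are taken from \cite{TL}.

\subsection{Asynchronous Hegselmann--Krause Dynamics}
In this variant of the model of \cite{HK}, one agent is selected at each step. Given the past, every agent is selected with probability at least $p>0$. The selected agent $i$ replaces $x_i(k)$ by the mean of all values within a fixed distance $\epsilon$ of it, its own included. The other agents do not move.

\subsection{One-Way Gossip}
At step $k$, an ordered pair $(i,j)$ of distinct agents is selected with conditional probability $q_{ij}(k)$ given the past, where $q_{ij}(k)\geq a\,q_{ji}(k)$ for a constant $a>0$. Agent $j$ moves toward $x_i(k)$ by a random fraction of the distance, lying in a fixed interval $[l,h]\subset(0,1)$. The other agents do not move.

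In both models each realized step is one-sided. Reciprocity holds only on average, so the deterministic theorems cannot be applied path by path.

\section{Averaging Dynamics for Balanced Processes}\label{sec:main}

Let $\{\F_k\}_{k\geq0}$ be a filtration on a probability space $\Omega$. Let $x(0)$ be an $\F_0$-measurable random vector in $\R^m$, with no integrability assumed. Let $\{W(k)\}_{k\geq1}$ be an adapted process of $m\times m$ row-stochastic matrices, and set
\[
x(k+1)=W(k+1)x(k),\qquad k\geq0.
\]
Write $\Phi(k,t)=W(k)\cdots W(t+1)$ for $k>t\geq0$ and $\Phi(t,t)=I$, so that $x(k)=\Phi(k,0)x(0)$.

For a matrix $W$ and sets $S,T\subseteq[m]$, put $\bar S=[m]\setminus S$, $W_{ST}=\sum_{i\in S,\,j\in T}W_{ij}$ and $W_{iT}=W_{\{i\}T}$. The process is \emph{balanced} with coefficient $\alpha>0$ if, for all $k\geq0$ and $S\subseteq[m]$, almost surely
\begin{equation}\label{eq:balance}
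\E[W_{\bar SS}(k+1)\mid\F_k]\geq\alpha\,\E[W_{S\bar S}(k+1)\mid\F_k].
\end{equation}
Both sides vanish when $S$ is $\emptyset$ or $[m]$. The \emph{infinite flow graph} $\Ginf$ is the random undirected graph on $[m]$ in which distinct $i$ and $j$ are adjacent when $\sum_k(W_{ij}(k)+W_{ji}(k))=\infty$.

\begin{theorem}[{cf.\ \cite[Theorem 1]{TL}}]\label{thm:main}
Suppose that $\{W(k)\}$ is adapted and balanced, and that $W_{ii}(k)\geq\gamma$ almost surely for all $i$ and $k$, where $\gamma>0$ is a constant. Then the following hold for almost every $\omega\in\Omega$.
\begin{enumerate}
\item[(a)] The limit $\Phi(\infty,t)=\lim_{k\to\infty}\Phi(k,t)$ exists for every $t\geq0$. In particular, $x(k)$ converges.
\item[(b)] If $i$ and $j$ lie in the same component of $\Ginf(\omega)$, then rows $i$ and $j$ of $\Phi(\infty,t)$ are equal for every $t$. In particular, $\lim_k x_i(k)=\lim_k x_j(k)$.
\item[(c)] If $i$ and $j$ lie in different components of $\Ginf(\omega)$, then these rows differ for all sufficiently large $t$.
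\end{enumerate}
\end{theorem}

Parts (b) and (c) say that $i$ and $j$ are connected in $\Ginf(\omega)$ if and only if the realized matrices drive them to the same limit from every starting time and every initial vector. This is mutual ergodicity in the sense of \cite{TNclasses}.

In \cite{TL} the equivalence is printed without these two quantifiers, but its ``only if'' direction is false without them. Indeed, take $m\geq2$, $W(1)=\frac1m\one\one^T$ and $W(k)=I$ for $k\geq2$. The assumptions hold and $\Ginf$ has no edges, yet all agents agree from time $1$ on, whatever $x(0)$ is. For invertible matrices, Corollary~\ref{cor:generic} gives a converse from time $0$.

\section{Proof of the Main Theorem}\label{sec:proof}

Discarding a null set, assume that $W_{ii}(k)\geq\gamma$ everywhere. Pass to a product space that also carries thresholds $U_1,U_2,\ldots$, uniform on $(0,1)$ and independent of each other and of $\omega$. We write $\Pb$ and $\E$ for the joint probability and expectation, and $\Pb_\omega$ and $\E_\omega$ for those over the thresholds alone, with $\omega$ fixed. For $S\subseteq[m]$ define
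\[
T_k(S)=\{i\in[m]: W_{iS}(k)\geq U_k\},\qquad
f_k(S)=W_{\bar SS}(k)+W_{S\bar S}(k).
\]
Thus $T_k$ applies $W(k)$ to the indicator vector of $S$ and rounds the result at $U_k$. The \emph{evolving set} started from a deterministic set $A\subseteq[m]$ at time $t\geq0$ is
\[
S(t)=A,\qquad S(k+1)=T_{k+1}(S(k))\quad\text{for }k\geq t.
\]

We begin with three facts that do not use balance. The first is the analogue of \cite[Proposition~7]{MP}.

\begin{proposition}\label{prop:rounding}
Fix $\omega$. For all $k\geq t$ and $i\in[m]$,
\begin{equation}\label{eq:mean}
\Pb_\omega(i\in S(k))=\Phi_{iA}(k,t).
\end{equation}
For all $k\geq1$ and $S\subseteq[m]$,
\begin{gather}
\tfrac1m f_k(S)\leq\Pb_\omega(T_k(S)\neq S)\leq f_k(S),\label{eq:change}\\
\Pb_\omega(|T_k(S)|>|S|)\geq\tfrac{\gamma}{m}W_{\bar SS}(k).\label{eq:grow}
\end{gather}
\end{proposition}

\begin{proof}
Since $U_{k+1}$ is independent of $S(k)$,
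\[
\Pb_\omega(i\in S(k+1))=\E_\omega[W_{iS(k)}(k+1)]=\sum_jW_{ij}(k+1)\,\Pb_\omega(j\in S(k)),
\]
and \eqref{eq:mean} follows by induction.

Under $T_k$, an agent $i\notin S$ enters the set with probability $W_{iS}(k)$, and an agent $i\in S$ leaves it with probability $W_{i\bar S}(k)$. These $m$ probabilities sum to $f_k(S)$, which gives \eqref{eq:change}.

For \eqref{eq:grow}, suppose that $U_k\leq\frac{\gamma}{m}W_{\bar SS}(k)$. Then $U_k\leq\gamma\leq W_{ii}(k)$ for all $i$, so no agent leaves. Also $0<U_k\leq\frac1m\sum_{i\notin S}W_{iS}(k)$, so some agent enters.
\end{proof}

The next proposition is the only place where balance is used.

\begin{proposition}\label{prop:stop}
Under the assumptions of Theorem~\ref{thm:main}, with $\lambda=2m(1+1/\alpha)/\gamma$,
\[
\sum_{k\geq t}\Pb(S(k+1)\neq S(k))\leq\lambda^m.
\]
\end{proposition}

\begin{proof}
Let $\G_k$ be generated by $\F_k$ and $U_1,\ldots,U_k$. Then $S(k)$ is $\G_k$-measurable, and $\E[W(k+1)\mid\G_k]=\E[W(k+1)\mid\F_k]$ because the thresholds are independent of $\omega$. Denote the conditional probabilities of change and of growth by
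\[
c_k=\Pb\bigl(S(k+1)\neq S(k)\bigm|\G_k\bigr),\qquad
g_k=\Pb\bigl(|S(k+1)|>|S(k)|\bigm|\G_k\bigr).
\]
Fix $S\subseteq[m]$ and integrate over $U_{k+1}$ first. On the event $\{S(k)=S\}$, the bounds \eqref{eq:change}, \eqref{eq:balance} and \eqref{eq:grow} give, in this order,
\[
c_k\leq\E[f_{k+1}(S)\mid\F_k]
\leq\Bigl(1+\frac1\alpha\Bigr)\E[W_{\bar SS}(k+1)\mid\F_k]
\leq\frac\lambda2\,g_k.
\]
Now let $Z_k=\lambda^{|S(k)|}\in[1,\lambda^m]$. A step at which the size grows increases $Z_k$ by at least $(\lambda-1)Z_k$, and any other change decreases it by at most $Z_k$. Hence
\[
\E[Z_{k+1}-Z_k\mid\G_k]\geq Z_k\bigl((\lambda-1)g_k-(c_k-g_k)\bigr)=Z_k(\lambda g_k-c_k)\geq c_k.
\]
Take expectations and sum over $k$. The left side telescopes to at most $\lambda^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:stop}, the evolving set almost surely changes only finitely often. There are countably many pairs $(t,A)$. By Fubini's theorem, almost every $\omega$ therefore has the following property: for every $(t,A)$, with $\Pb_\omega$-probability one, $S(k)$ is eventually equal to a set $S(\infty)$. Fix such an $\omega$.

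(a) By \eqref{eq:mean} and bounded convergence,
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}\Phi_{iA}(k,t)=\Pb_\omega(i\in S(\infty)).
\end{equation}
Taking $A$ to be a singleton shows that every entry of $\Phi(k,t)$ converges.

(b) Let $S$ contain exactly one of $i$ and $j$. Some edge of $\Ginf(\omega)$ joins $S$ to $\bar S$, so $\sum_kf_k(S)=\infty$. The events $\{T_k(S)\neq S\}$, $k\geq1$, are independent under $\Pb_\omega$. By \eqref{eq:change} and the second Borel--Cantelli lemma, infinitely many of them occur almost surely, so $\Pb_\omega(S(\infty)=S)=0$. Thus $S(\infty)$ almost surely contains both of $i,j$ or neither. By \eqref{eq:limit}, $\Phi_{iA}(\infty,t)=\Phi_{jA}(\infty,t)$ for all $A$ and $t$.

(c) Let $A$ be the component of $i$, so that $j\notin A$ and $\sum_kf_k(A)<\infty$. For all large $t$ we have $\sum_{k>t}f_k(A)<\frac12$. By \eqref{eq:change} and a union bound, the set started from $A$ at such a time $t$ never changes with $\Pb_\omega$-probability greater than $\frac12$. By \eqref{eq:limit}, $\Phi_{iA}(\infty,t)>\frac12>\Phi_{jA}(\infty,t)$.
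\end{proof}

\section{Implications}\label{sec:implications}

\subsection{Path Length, Generic Limits and Lyapunov Functions}

The proof bounds the total motion of the dynamics. Below, $\|\cdot\|$ denotes the maximum norm on $\R^m$ and the induced matrix norm.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, with $\lambda$ as in Proposition~\ref{prop:stop},
\[
\E\sum_{k\geq0}\|\Phi(k+1,0)-\Phi(k,0)\|\leq m\lambda^m.
\]
In particular, $\sum_k\|x(k+1)-x(k)\|<\infty$ almost surely.
\end{corollary}

\begin{proof}
Start the evolving set from $\{j\}$ at time $0$. By \eqref{eq:mean}, each entry in column $j$ of $\Phi(k+1,0)-\Phi(k,0)$ has absolute value at most $\Pb_\omega(S(k+1)\neq S(k))$. Sum over $j$ and $k$, take expectations, and apply Proposition~\ref{prop:stop}.
\end{proof}

The next statement and its proof parallel the continuous-time result \cite[Theorem~1(c)]{HT}. The realized matrices are held fixed while the initial vector varies.

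\begin{corollary}\label{cor:generic}
In addition to the assumptions of Theorem~\ref{thm:main}, suppose that every $W(k)$ is almost surely invertible, as is the case when $\gamma>\frac12$. Then for almost every $\omega$ and every $v\in\R^m$ outside a finite union of hyperplanes depending on $\omega$, coordinates $i$ and $j$ of $\Phi(\infty,0)v$ are equal if and only if $i$ and $j$ are connected in $\Ginf(\omega)$.
\end{corollary}

\begin{proof}
Part (b) of the theorem handles connected pairs. For any other pair, part (c) gives a $t$ with $(e_i-e_j)^T\Phi(\infty,t)\neq0$, where $e_i$ is the $i$th unit vector. Multiplying on the right by the invertible matrix $\Phi(t,0)$ gives $(e_i-e_j)^T\Phi(\infty,0)\neq0$. Exclude the kernels of these finitely many linear forms.
\end{proof}

The Lyapunov functions of \cite[Corollary~1]{TL} also follow, by the argument of \cite{TL,TNproduct}.

\begin{corollary}
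Under the assumptions of Theorem~\ref{thm:main}, define the stochastic vectors $\pi^T(k)=\E[\frac1m\one^T\Phi(\infty,k)\mid\F_k]$. For a convex function $g:\R\to\R$, put
\[
V_k=\sum_i\pi_i(k)g(x_i(k))-g(\pi^T(k)x(k)).
\]
If $x(0)$ is bounded, then $\{V_k\}$ is a nonnegative supermartingale. For arbitrary $x(0)$, so is $\{V_k\one_{\{\|x(0)\|\leq n\}}\}$ for every $n$, and hence $V_k$ converges almost surely.
\end{corollary}

\begin{proof}
Since $\{\|x(0)\|\leq n\}\in\F_0$, it suffices to treat bounded $x(0)$. The identity $\Phi(\infty,k+1)W(k+1)=\Phi(\infty,k)$ gives
\[
\E[\pi^T(k+1)W(k+1)\mid\F_k]=\pi^T(k).
\]
So $\pi^T(k)x(k)$ is a bounded martingale, and $g(\pi^T(k)x(k))$ is a submartingale. The same display and the bound $g(x_i(k+1))\leq\sum_jW_{ij}(k+1)g(x_j(k))$ show that $\sum_i\pi_i(k)g(x_i(k))$ is a supermartingale. Finally, $V_k\geq0$ by Jensen's inequality.
\end{proof}

\subsection{The Two Models Revisited}

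Write $M_{ij}=\E[W_{ij}(k+1)\mid\F_k]$. Condition \eqref{eq:balance} holds whenever $M_{ij}\geq\alpha M_{ji}$ for all $i\neq j$ and all $k$, as one sees by summing across a cut.

In the asynchronous Hegselmann--Krause model, $M_{ij}$ and $M_{ji}$ both lie in $[p/m,1]$ if $|x_i(k)-x_j(k)|\leq\epsilon$, and both vanish otherwise. Theorem~\ref{thm:main} applies with $\alpha=p/m$ and $\gamma=1/m$. In one-way gossip, $l\,q_{ij}(k)\leq M_{ji}\leq h\,q_{ij}(k)$, so it applies with $\alpha=al/h$ and $\gamma=1-h$. This recovers the almost sure convergence of both models.

\section{Conclusion}\label{sec:conclusion}

For a balanced adapted process with diagonal entries bounded away from zero, the evolving set changes finitely many times, and the limiting matrix products record where it stops. Convergence and the role of the infinite flow graph both follow from this fact. Our bound $\lambda^m$ on the expected number of changes is crude, and it would be interesting to sharpen it for the models of Section~\ref{sec:motivation}.

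\begin{thebibliography}{99}

\bibitem{TL} B.~Touri and C.~Langbort, ``On endogenous random consensus and averaging dynamics,'' arXiv:1401.3217, 2014.

\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Automat. Control}, vol.~58, no.~1, 2013. Extended version: arXiv:1102.2361.

\bibitem{BM} S.~Bolouki and R.~P. Malham\'e, ``Linear consensus algorithms based on balanced asymmetric chains,'' arXiv:1204.6093, 2012.

\bibitem{TNproduct} B.~Touri and A.~Nedi\'c, ``Product of random stochastic matrices,'' arXiv:1110.1751, 2011.

\bibitem{MP} B.~Morris and Y.~Peres, ``Evolving sets, mixing and heat kernel bounds,'' \emph{Probab. Theory Related Fields}, vol.~133, pp.~245--266, 2005. Numbering as in arXiv:math/0305349.

\bibitem{DF} P.~Diaconis and J.~A. Fill, ``Strong stationary times via a new form of duality,'' \emph{Ann. Probab.}, vol.~18, pp.~1483--1522, 1990.

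\bibitem{DHMP} A.~Dembo, R.~Huang, B.~Morris, and Y.~Peres, ``Transience in growing subgraphs via evolving sets,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~53, pp.~1164--1180, 2017.

\bibitem{PSS} Y.~Peres, P.~Sousi, and J.~E. Steif, ``Mixing time for random walk on supercritical dynamical percolation,'' arXiv:1707.07632, 2017.

\bibitem{Erb} R.~Erb, ``Bounds on mixing time for time-inhomogeneous Markov chains,'' arXiv:2309.14790, 2023.

\bibitem{PVFT} R.~Parasnis, A.~Verma, M.~Franceschetti, and B.~Touri, ``A random adaptation perspective on distributed averaging,'' arXiv:2206.12709, 2022.

\bibitem{HK} R.~Hegselmann and U.~Krause, ``Opinion dynamics and bounded confidence: models, analysis, and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol.~5, no.~3, 2002.

\bibitem{TNclasses} B.~Touri and A.~Nedi\'c, ``On approximations and ergodicity classes in random chains,'' \emph{IEEE Trans. Automat. Control}, vol.~57, no.~11, pp.~2718--2730, 2012.

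\end{thebibliography}
\end{document}
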